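\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{fact}[thm]{Fact}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\DeclareMathOperator{\exit}{exit}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\hit}{hit}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\topsum}{top}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Of Cores on a Budget: Logarithmic Approximation for\\
Markov Chains and the Price of Non-determinism}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A \emph{core} of a probabilistic system is a set of states that is unlikely ever to be left.
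We study how well the best core of $k$ states can be approximated in a finitely branching system that is accessed through its successor function.
For Markov chains, reversible or not, we give a randomized algorithm that explores at most $2k$ states, runs in expected polynomial time, and returns at most $k$ states whose exit probability is within a factor $O(\log k)$ of the optimum.
If $(1+\gamma)k$ states are allowed, where $0<\gamma\le1$, the factor is $O(\log(2/\gamma))$.
Under the Small-Set Expansion Hypothesis, this order is optimal as $\gamma\to0$.
For Markov decision processes, a deterministic algorithm achieves the factor $1+1/\gamma$ for every $\gamma>0$, and every smaller constant is NP-hard.
Without additional states, they admit no polylogarithmic factor unless NP has quasi-polynomial-time algorithms.
\end{abstract}

\section{Introduction}

Markov chains and Markov decision processes (MDP) are the basic models of probabilistic verification \cite{BK08}.
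Their state spaces are frequently too large to be built, although most of their states hardly matter.
Partial exploration \cite{MLG05,BCC14} therefore builds only a part of the system and bounds the influence of the rest.
K\v{r}et\'insk\'y and Meggendorfer \cite{KM20} isolated the object behind these methods.
An \emph{$\eps$-core} is a set of states that is left with probability less than $\eps$ under every strategy.
Once such a set is known, every reachability query can be answered on it up to an error of $\eps$.

This is useful to the extent that small cores can be found when they exist.
Finding a smallest one is NP-hard for MDP \cite{KM20} and even for Markov chains \cite{ACG22}, and the learning algorithm of \cite{KM20} comes with no bound on the size of its output.
The central question of the framework thus remains: \emph{if $k$ states suffice to describe a system up to an error of $\eps$, what error can an efficient algorithm achieve with about $k$ states?}

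We answer this question by algorithms that inspect only $O(k)$ states, and by lower bounds that hold even if the whole system is given.
Our main result is that, in a Markov chain, error $O(\eps\log k)$ can be achieved with no additional state at all.
If a constant fraction $\gamma$ of additional states is allowed, the error grows by a factor logarithmic in $1/\gamma$.
For MDP, the best possible factor is exactly $1+1/\gamma$ unless $\mathrm{P}=\mathrm{NP}$.
Hence, although the exact problem is NP-complete for both models, non-determinism makes the loss in precision exponentially larger.
Table~\ref{tbl:results} gives an overview.

\begin{table}[t]
\centering
\caption{The factor by which the exit probability exceeds that of the best set of $k$ states.
Here $\gamma>0$ and $0<\delta<1$ are constants, and SSE stands for Small-Set Expansion.}
\label{tbl:results}
\medskip
\begin{tabular}{lllll}
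\toprule
Model & States returned & Achieved & Hard & Hardness \\
\midrule
Markov chain & $k$ & $O(\log k)$ & every constant & SSE \\
 & $(1+\gamma)k$, $\gamma$ small & $O(\log(1/\gamma))$ & $\Omega(\log(1/\gamma))$ & SSE \\
 & $(1+\gamma)k$, $\gamma$ large & $1+1/\gamma$ & $1+1/\gamma^{1+\delta}$ & SSE \\
\midrule
MDP & $k$ & $k+1$ & $2^{(\log k)^{1-\delta}}$ & quasi-NP \\
 & $(1+\gamma)k$ & $1+1/\gamma$ & every smaller constant & NP \\
\bottomrule
\end{tabular}
\end{table}

In outline, the algorithm for Markov chains first explores twice as many states as it may keep, and then decides which to discard.
The unknown optimal set of discarded states is represented by the probability of hitting it, which is a supermartingale along a run.
A semidefinite program produces vectors, one per state, that inherit this property.
As a consequence, a run changes its vector only rarely, on every scale and regardless of its length.
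We can therefore discard groups of states with similar vectors and pay for a whole group roughly once.

The paper makes the following contributions.
\begin{itemize}
\item We give a deterministic exploration rule for MDP that has no parameters and achieves the factor $1+1/\gamma$ for all $k$ and $\gamma$ simultaneously (Theorem~\ref{thm:pay}).
\item We prove the logarithmic guarantees for Markov chains with unbounded horizon (Theorem~\ref{thm:main}).
On the way, we obtain an $O(\log n)$-approximation for choosing $m$ out of $n$ states that are least likely to be hit (Theorem~\ref{thm:discard}).
\item We prove the lower bounds of Table~\ref{tbl:results} (Theorems~\ref{thm:np}, \ref{thm:lc} and~\ref{thm:sse}).
\end{itemize}

\subsection{Related Work}

Ahmadi et al.\ \cite{ACG22} settled the complexity of the exact problem for Markov chains, which \cite{KM20} had left open, and gave an exact algorithm for chains arising from structured programs.
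The related problem of finding minimal witnessing subsystems has been approached by integer programming and heuristics \cite{WJA14,FJB20}.
We know of no earlier approximation guarantee for cores of general MDP.

The closest earlier guarantee for Markov chains is due to Gollapudi, Kollias, Munagala and Vijayaraghavan \cite{GKMV26}.
Given a distribution over sets, they look for a small set that contains most of them, and obtain the trade-off $(1+\gamma,\,1+1/\gamma)$ by rounding a linear program.
This can be applied to the sets of states visited by sampled runs.
The same trade-off appears for unbalanced cuts in \cite{HKPS05}.
We show that it extends to MDP and is optimal there, and that it can be improved exponentially for Markov chains.
For an arbitrary distribution over sets, the problem with a strict budget is the minimum union problem, for which we know only of polynomial approximation factors \cite{CDM17}.

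Our techniques have several sources.
The exploration rule adapts the charging argument of Bar-Yehuda and Even \cite{BE81} for vertex cover, see also \cite{KY13}.
Raghavendra, Steurer and Tetali \cite{RSTe10} approximate the spectral profile of an undirected graph within a logarithmic factor by a semidefinite program.
Our Gaussian scores play the role of the orthogonal separators of \cite{CMM06}, which were applied to small-set expansion in \cite{BFK14}.
Those works bound a sum over edges.
We have to bound a maximum over a run of a possibly non-reversible chain, for which we use a different relaxation and Kolmogorov's chaining argument.
That hitting probabilities can be captured by quadratic quantities at all is suggested by the Martin capacity of Benjamini, Pemantle and Peres \cite{BPP95}.
Our lower bounds are reductions from \cite{GL18}, \cite{ALM98,Raz98} and \cite{RSTu12}.

\section{Preliminaries}

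In this section, we fix the models and the optimization problem.
Logarithms are binary.
For a function $f$ and a set $A$, we abbreviate $f(A)=\sum_{s\in A}f(s)$.
The Euclidean norm of a vector $v$ is $|v|$, and $\bar v=v/|v|$ if $v\neq0$.

\subsection{Models}

An \emph{MDP} consists of a countable set $S$ of states, an initial state $s_0$, a finite non-empty set of actions for each state, and for each action a distribution over successor states.
We assume that these distributions have finite support and rational probabilities.
A \emph{Markov chain} is an MDP with one action per state, and we denote its transition matrix by $P$.
A \emph{strategy} $\pi$ chooses actions depending on the history and induces a measure $\Pr^\pi$ on runs from $s_0$.
We write $\Diamond R$ for the event that a run visits $R\subseteq S$.
In a finite MDP, $\max_\pi\Pr^\pi[\Diamond R]$ and a positional strategy attaining it can be computed in polynomial time \cite{BK08}.

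As in \cite{KM20}, our algorithms know $s_0$ and can \emph{explore} any state they have seen, which reveals its actions and their distributions.
\emph{Polynomial time} means polynomial in the number of explored states, the length of the answers, and the length of the numerical parameters.
The rest of the system plays no role and may be infinite.

\subsection{Cores and Approximate Solutions}

\begin{defi}[Exit probability]
For $C\subseteq S$ and $k\ge1$, let
\[
\exit(C)=\sup\nolimits_\pi\Pr\nolimits^\pi[\Diamond(S\setminus C)]
\qquad\text{and}\qquad
\opt(k)=\min\{\exit(C): |C|\le k\}.
\]
The set $C$ is an \emph{$\eps$-core} if $\exit(C)<\eps$.
\end{defi}

The minimum exists, since only the finitely many states within $k$ steps of $s_0$ matter.

\begin{defi}[Approximation]
Let $\gamma\ge0$ and $\beta\ge1$.
A \emph{$(\gamma,\beta)$-approximation} for the budget $k$ is a set $C$ with $|C|\le(1+\gamma)k$ and $\exit(C)\le\beta\cdot\opt(k)$.
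\end{defi}

We call $(\gamma,\beta)$-approximation \emph{hard} if, given an explicit finite model, a budget $k$ and a number $a$, it is hard to distinguish $\opt(k)\le a$ from $\opt(\lfloor(1+\gamma)k\rfloor)>\beta a$.
Computing a $(\gamma,\beta)$-approximation and its exit probability would distinguish these cases.

\section{Paying for States}\label{sec:pay}

In this section, we treat general MDP, beginning with an example.
A server receives a request.
With probability $1-\rho$, it moves to one of $N$ equally likely absorbing states.
With a small probability $\rho>1/N$, it starts a repair that passes deterministically through $L\gg N$ states.
Ignoring the repair shows that $\opt(N+1)\le\rho$.
However, every single repair state is more likely to be reached than every absorbing state.
If we always add the most likely state, we can therefore collect $L$ states and still exit with probability $1$.

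The remedy is to let unlikely states accumulate credit.
Every state costs one unit.
Algorithm~\ref{alg:pay} distributes credit over the states just outside the current set, in proportion to the probability that the set is left through them, and explores a state once it is paid for.
In the example, only about $\rho N$ repair states are explored before all absorbing states are paid for.

\begin{algorithm}[t]
\caption{\textsc{PayAndExplore}}\label{alg:pay}
\begin{algorithmic}[1]
\State $C\gets\emptyset$, and $y(s)\gets0$ for all $s$
\While{$\exit(C)>0$}
  \State compute a positional strategy $\pi$ that leaves $C$ with probability $\exit(C)$
  \State $\mu(s)\gets\Pr^\pi[\text{the first state outside $C$ is $s$}]\,/\exit(C)$ for all $s$
  \State $\delta\gets\min\{(1-y(s))/\mu(s):\mu(s)>0\}$
  \State $y\gets y+\delta\mu$
  \State explore one state attaining this minimum and add it to $C$
\EndWhile
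\end{algorithmic}
\end{algorithm}

Let $C_t$ be the set $C$ after $t$ rounds, or the final set if the loop ends earlier.

\begin{thm}\label{thm:pay}
For every MDP, the set $C_t$ is computed in polynomial time by exploring at most $t$ states, and for all $t\ge k\ge1$,
\[
\exit(C_t)\le\frac{t+1}{t+1-k}\cdot\opt(k).
\]
In particular, $C_{\lfloor(1+\gamma)k\rfloor}$ is a $(\gamma,1+1/\gamma)$-approximation for every $\gamma>0$, and $C_k$ is a $(0,k+1)$-approximation.
\end{thm}

\begin{proof}
\emph{Correctness:}
Let $|D|\le k$ and $\exit(D)=\opt(k)$.
We may assume that $e=\exit(C_t)>\opt(k)$.
Then round $t+1$ is executed, and each of the first $t+1$ rounds starts with $\exit(C)\ge e$.
A run whose first state outside $C$ does not belong to $D$ leaves $D$.
Hence $\mu(S\setminus D)\le\opt(k)/e$ in each of these rounds.
No state ever has credit above $1$, and after round $t+1$ at least $t+1$ states have credit $1$.
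At that moment,
\[
k\ge y(D)\ge\Bigl(1-\frac{\opt(k)}{e}\Bigr)y(S)\ge\Bigl(1-\frac{\opt(k)}{e}\Bigr)(t+1),
\]
which is the claimed inequality.
For $t=\lfloor(1+\gamma)k\rfloor$, use $t+1>(1+\gamma)k$.

\emph{Running time:}
Each round solves a reachability problem and a linear system on $C$ and its successors.
Let $\mu_i$, $\delta_i$ and $z_i$ be the distribution, the amount and the new state of round $i$.
The $\mu_i$ have polynomial length.
The amounts solve the triangular system $\sum_{i\le j}\delta_i\mu_i(z_j)=1$ for $j\le t$, whose diagonal is non-zero.
So the amounts, and hence the credits, have polynomial length as well.
\end{proof}

\begin{rem}
The same proof applies to the $n$-step cores of \cite{KM20}.
One counts only exits within $n$ steps and lets $\pi$ depend on the step number.
The running time is then polynomial in $n$, too.
\end{rem}

\section{Within the Budget}\label{sec:main}

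Let us modify the example by arranging the $N$ regular states in a row, so that a regular request passes through all of them, and let $\rho=2/N$.
Still $\opt(N+1)\le2/N$.
But Algorithm~\ref{alg:pay} spends part of the budget on the repair, and $\exit(C_{N+1})=1$.
Close to the budget, it is thus necessary to give up states that have already been explored.
In this section, we show how to do so for Markov chains.

\begin{thm}[Main theorem]\label{thm:main}
There are an absolute constant $c$ and a randomized algorithm with the following property.
Given a Markov chain, a budget $k\ge1$ and a rational $\gamma\in[0,1]$, it explores at most $2k$ states, runs in expected polynomial time, and always returns a set $C$ with
\[
|C|\le(1+\gamma)k
\qquad\text{and}\qquad
\exit(C)\le c\log\bigl(2\min\{k,1/\gamma\}\bigr)\cdot\opt(k).
\]
For $\gamma=0$, the minimum is understood to be $k$.
\end{thm}

\subsection{From Keeping to Discarding}

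For a set $R$ of states in a Markov chain, let $\hit(R)=\Pr[\Diamond R]$.
We derive Theorem~\ref{thm:main} from a statement about finite chains.

\begin{thm}\label{thm:discard}
Let a finite Markov chain, a set $W$ of $n$ of its states, and integers $1\le\ell\le m\le n$ be given.
Let $\eps^*=\min\{\hit(R): R\subseteq W,\ |R|\ge m\}$.
In expected polynomial time, one can find $R\subseteq W$ with
\[
|R|>m-\ell\qquad\text{and}\qquad\hit(R)\le O(\log(4n/\ell))\cdot\eps^*.
\]
\end{thm}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Compute $W=C_{2k}$ by Algorithm~\ref{alg:pay}.
Then $n=|W|\le2k$ and $\exit(W)\le2\opt(k)$.
If $n\le(1+\gamma)k$, return $W$.
Otherwise, let $m=n-k$ and $\ell=\lfloor\gamma k\rfloor+1$, so that $\ell\le m$.
Merge all states outside $W$ into one absorbing state, and apply Theorem~\ref{thm:discard} to the resulting finite chain.

If $D$ attains $\opt(k)$, then $W\setminus D$ has at least $m$ elements, and a run that hits it leaves $D$.
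Thus $\eps^*\le\opt(k)$.
The set $C=W\setminus R$ has at most $k+\ell-1\le(1+\gamma)k$ states.
A run that leaves $C$ either leaves $W$ or hits $R$ while inside $W$, so $\exit(C)\le\exit(W)+\hit(R)$.
Finally, $4n/\ell\le8\min\{k,1/\gamma\}$.
\end{proof}

In Sections~\ref{sec:relax} to~\ref{sec:round}, we prove Theorem~\ref{thm:discard}.
Let $S$ be the state set of the finite chain, $N=|S|$, and $p$ its smallest positive transition probability.
If $\eps^*=0$, we return $m$ unreachable states of $W$.
So assume $\eps^*>0$, which implies $\eps^*\ge p^N$.

\subsection{A Relaxation}\label{sec:relax}

Fix a guess $\eps\in(0,1]$ for $\eps^*$.
In order to solve our relaxation exactly, we let the run be killed with probability $\xi=\eps p^N/(2N)$ before each step.
The killed chain has the matrix $Q=(1-\xi)P$, and its run $X_0,X_1,\dots$ is finite almost surely.
Its hitting probabilities satisfy
\begin{equation}\label{eq:kill}
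\hit_Q(R)\le\hit(R)\le\hit_Q(R)+\eps\qquad\text{for all }R\subseteq S.
\end{equation}
Indeed, let $T$ be the hitting time of $R$ in the original chain.
From any state that can reach $R$, this happens within $N$ steps with probability at least $p^N$.
So $\Pr[jN<T<\infty]\le(1-p^N)^j$, and $\hit(R)-\hit_Q(R)\le\xi\,\E[T;\,T<\infty]\le\xi Np^{-N}\le\eps$.

From now on, runs are those of the killed chain.
A function $f\colon S\to\mathbb R$ is \emph{excessive} if $f\ge0$ and $Qf\le f$.
For such $f$, for a run started in $c$, and for the hitting time $T$ of any set, optional stopping gives
\begin{equation}\label{eq:stop}
\E_c[f(X_T);\,T<\infty]\le f(c).
\end{equation}
In particular, $\hit_Q(\{s:f(s)\ge a\})\le f(s_0)/a$ for $a>0$.

\begin{defi}[Relaxation]
A \emph{solution} consists of vectors $v_s$ for $s\in S$, a function $\varphi\colon S\to[0,\infty)$, and functions $H_c\colon S\to\mathbb R$ for $c\in W$, which satisfy the following conditions with $x_s=|v_s|^2$.
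\begin{enumerate}
\item[(S1)] We have $x_s\le1$ for all $s\in W$, and $\sum_{s\in W}x_s\ge m-\frac14$.
\item[(S2)] For every $z\in\{0\}\cup\{v_c:c\in S\}$, the function $s\mapsto\varphi(s)+|v_s-z|^2$ is excessive.
Moreover, $\varphi(s_0)+x_{s_0}\le57\eps$.
\item[(S3)] For every $c\in W$, the function $H_c$ is excessive, $H_c(s_0)\le\eps\,(2x_c+\frac1{4n})$, and $\ip{v_s}{v_c}^2\le x_sH_c(s)$ for all $s\in W$.
\end{enumerate}
\end{defi}

Intuitively, $x_s$ is the extent to which $s$ is discarded.
By (S2), the potential $\varphi$ pays for every movement of the vector along a run.
By (S3), the states whose vectors point in a common direction can be discarded together.

\begin{lem}\label{lem:sdp}
There is a polynomial-time algorithm that either fails or returns a solution, given by its rational Gram matrix and rational functions $\varphi$ and $H_c$.
It does not fail if $\eps\ge\eps^*$.
\end{lem}

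\begin{proof}
\emph{Feasibility:}
Let $R^*$ attain $\eps^*\le\eps$, and let $h(s)$ be the probability that the killed chain hits $R^*$ from $s$.
Then $h$ is excessive, $h=1$ on $R^*$, and $h(s_0)\le\eps$.
If $G\colon[0,1]\to[0,\infty)$ is concave and non-decreasing, then $G\circ h$ is excessive too, because Jensen's inequality gives $Q(G\circ h)+\xi G(0)\le G\circ(Qh)\le G\circ h$.

For $t,a\in[0,1]$, define
\[
\psi(t)=\max\{2t-1,0\}^2,\qquad
\Phi(t)=56t-24t^2,\qquad
G_a(t)=\Phi(t)+(\psi(t)-a)^2.
\]
The function $\psi$ is continuously differentiable, with $0\le\psi\le1$, $0\le\psi'\le4$, and $0\le\psi''\le8$ away from $\frac12$.
So $(\psi-a)^2$ has first derivative at least $-8$ and second derivative at most $2\cdot16+2\cdot8=48$.
Since $\Phi'\ge8$ and $\Phi''=-48$, every $G_a$ is non-negative, non-decreasing and concave.

Take the one-dimensional vectors $v_s=\psi(h(s))$, and let $\varphi=\Phi\circ h$ and $H_c=2x_ch$.
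Then $x_s\le1$ everywhere and $x_s=1$ on $R^*$, which gives (S1).
The functions in (S2) have the form $G_a\circ h$.
By concavity, $\varphi(s_0)+x_{s_0}=G_0(h(s_0))\le56h(s_0)\le56\eps$.
For (S3), note that $H_c(s_0)\le2\eps x_c$, and that $x_s>0$ implies $2h(s)>1$.

\emph{Computation:}
The last condition of (S3) says that the matrix
$\left(\begin{smallmatrix}H_c(s)&\ip{v_s}{v_c}\\ \ip{v_s}{v_c}&x_s\end{smallmatrix}\right)$
is positive semidefinite.
All other conditions are linear in the Gram matrix, $\varphi$ and the $H_c$.
Hence the solutions form a convex set with an exact polynomial-time separation oracle.

To find a ball inside this set, multiply the Gram matrix, $\varphi$ and all $H_c$ of the solution above by $1-\frac1{8n}$.
With $\eta=\eps\xi/(16n)$, add $\eta I$ to the Gram matrix, the constant $3\eta/\xi$ to $\varphi$, and the constant $2\eta$ to each $H_c$.
Each $|v_s-z|^2$ grows by an amount in $[0,2\eta]$, whereas $\varphi-Q\varphi$ grows by $3\eta$ and $H_c-QH_c$ by $2\eta\xi$.
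Each $2\times2$ matrix grows by
$\left(\begin{smallmatrix}2\eta&0\\0&\eta\end{smallmatrix}\right)$ or
$\left(\begin{smallmatrix}2\eta&\eta\\ \eta&\eta\end{smallmatrix}\right)$.
The bounds in (S1) and the bounds at $s_0$ keep a slack of at least $\eta$.
So every linear and semidefinite constraint now holds with slack at least $\eta\xi/3$, at a point with bounded coordinates.
The set of solutions therefore contains a ball around this point whose radius has polynomial length.
The ellipsoid method \cite{GLS88} then finds a rational solution in polynomially many steps, and we report failure if it does not.
\end{proof}

Fix any solution.
For $c\in W$ with $x_c>0$, let
\[
\cone(c)=\{s\in W: x_s>0\text{ and }\ip{\bar v_s}{\bar v_c}\ge\tfrac14\}.
\]

\begin{lem}\label{lem:cheap}
The set $R_0=\{s\in W:x_s\ge\frac14\}$ satisfies $\hit_Q(R_0)\le228\eps$.
If $c\in W$ and $x_c\ge\frac1{4n}$, then $\hit_Q(\cone(c))\le48\eps$.
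\end{lem}

\begin{proof}
Both claims follow from \eqref{eq:stop}.
The excessive function $s\mapsto\varphi(s)+x_s$ is at least $\frac14$ on $R_0$ and at most $57\eps$ in $s_0$.
The excessive function $H_c$ is at least $x_c/16$ on $\cone(c)$ and at most $3\eps x_c$ in $s_0$.
\end{proof}

\subsection{Random Scores}

Let $\lambda=8\lceil\log(4n/\ell)\rceil$ and $\tau=\sqrt\lambda\ge1$.
Draw a standard Gaussian vector $g$, independently of the run, and define
\[
Y(v)=|v|^2\exp\bigl(\tau\ip{g}{\bar v}-\lambda/2\bigr),\qquad Y(0)=0.
\]
The \emph{score} of a state $s$ is $Y_s=Y(v_s)$.
Note that $\E Y_s=x_s$ and $\E Y_s^2=x_s^2e^\lambda$.
We are going to discard states with high scores.
The following lemma is the key step: the highest score on a run is small on average, however many states the run visits.

\begin{lem}[Maximal inequality]\label{lem:max}
With $K=6^4\cdot912$, we have $\E[\max_tY_{X_t}]\le K\lambda\eps$, where the expectation is over both $g$ and the run.
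\end{lem}

\begin{proof}
Write $w_t=v_{X_t}$ and $F=Y^{1/4}$.

\emph{The vector rarely moves.}
For $0<r\le\frac12$, let $\sigma_0=0$, and let $\sigma_{i+1}$ be the first time $t>\sigma_i$ with $|w_t-w_{\sigma_i}|>r|w_{\sigma_i}|$, or $\infty$ if there is none.
Let $T(r)$ be the set of the finite $\sigma_i$.
Given $X_{\sigma_i}=c$, use the strong Markov property and apply \eqref{eq:stop} to $s\mapsto\varphi(s)+|v_s-v_c|^2$, whose value in $c$ is $\varphi(c)$.
This yields
\[
\E\bigl[\varphi(X_{\sigma_{i+1}})+|w_{\sigma_{i+1}}-w_{\sigma_i}|^2;\ \sigma_{i+1}<\infty\bigr]
\le\E\bigl[\varphi(X_{\sigma_i});\ \sigma_i<\infty\bigr].
\]
Summing over $i$ shows that the expected sum of the squared moves is at most $\varphi(s_0)$.
By the definition of $\sigma_{i+1}$, we have $|w_{\sigma_{i+1}}|\le(1+\frac1r)|w_{\sigma_{i+1}}-w_{\sigma_i}|$.
Therefore
\begin{equation}\label{eq:moves}
\E\sum_{t\in T(r)}|w_t|^2\le x_{s_0}+\frac{4\varphi(s_0)}{r^2}\le\frac{228\eps}{r^2}.
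\end{equation}

\emph{Close vectors have close scores.}
Let $\|\cdot\|_4$ be the $L^4$ norm with respect to $g$, so that $\|F(v)\|_4=|v|^{1/2}$.
We claim that
\begin{equation}\label{eq:increment}
|v-w|\le r|w|,\quad r\le\tfrac12
\qquad\Longrightarrow\qquad
\|F(v)-F(w)\|_4\le2\tau r\,|v|^{1/2}.
\end{equation}
This is trivial for $w=0$.
Otherwise, let $d=v-w$, and let $u$ be a point of the segment from $w$ to $v$.
Then $|u|\ge|w|/2$.
If $d^\perp$ is the component of $d$ orthogonal to $u$, the derivative of $F$ at $u$ in direction $d$ is
\[
F(u)\left(\frac{\ip{\bar u}{d}}{2|u|}+\frac{\tau\ip{g}{d^\perp}}{4|u|}\right).
\]
The variable $\ip{g}{d^\perp}$ is independent of $F(u)$ and has $L^4$ norm at most $3^{1/4}|d|$.
So the derivative has $L^4$ norm at most
\[
\tau|d|\,|u|^{-1/2}\le\tau r\,(2|w|)^{1/2}\le2\tau r\,|v|^{1/2}.
\]
Integrating along the segment proves \eqref{eq:increment}.

\emph{Chaining.}
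For $j\ge0$, let $r_j=2^{-j-1}/\tau$ and $T_j=T(r_j)$.
Let $a_j(t)$ be the last element of $T_j$ that is at most $t$.
Then $|w_t-w_{a_j(t)}|\le r_j|w_{a_j(t)}|$.
As there are only finitely many vectors $v_s$, there is a $J$ with $w_{a_J(t)}=w_t$ for all $t$.
Given $t$, put $t_J=a_J(t)$ and $t_{j-1}=a_{j-1}(t_j)$ for $j=J,\dots,1$.
Writing $F(w_t)$ as a telescoping sum along these times gives
\[
\max_tF(w_t)\le\Bigl(\sum_{t\in T_0}F(w_t)^4\Bigr)^{1/4}
+\sum_{j=1}^J\Bigl(\sum_{t\in T_j}\bigl|F(w_t)-F(w_{a_{j-1}(t)})\bigr|^4\Bigr)^{1/4}.
\]
We now take $L^4$ norms with respect to $g$ and the run together, noting that the sets $T_j$ do not depend on $g$.
Let $B=(912\lambda\eps)^{1/4}$.
By \eqref{eq:moves}, $\E\sum_{t\in T_j}|w_t|^2\le4^jB^4$.
So the first term has norm at most $B$.
By \eqref{eq:increment}, the term with index $j$ has norm at most $2\tau r_{j-1}\cdot2^{j/2}B=2\cdot2^{-j/2}B$.
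These bounds sum to less than $6B$, and taking fourth powers finishes the proof.
\end{proof}

Conversely, if all cones are small, a few states carry a constant fraction of the expected total score.
For $A\subseteq W$, let $\topsum_b(A)$ be the sum of the $b$ largest scores in $A$, or of all of them if $|A|<b$.

\begin{lem}\label{lem:top}
Let $b\ge\ell$ be an integer and $A\subseteq W$.
Suppose that every $c\in A$ satisfies $x_c\ge\frac{\ell}{4n}$ and $|\cone(c)\cap A|\le b$.
Then $\E\topsum_b(A)\ge\frac18\sum_{c\in A}x_c$.
\end{lem}

\begin{proof}
For $c\in A$, let $E_c$ be the event that at most $2b$ states $s\in A$ have $Y_s\ge Y_c$.
At most $2b$ of these events occur simultaneously, so
\[
\sum_{c\in A}Y_c\mathbf 1_{E_c}\le\topsum_{2b}(A)\le2\topsum_b(A).
\]
Now $Y_c/x_c$ is the density of the measure $\Pr'$ under which $g$ is Gaussian with mean $\tau\bar v_c$ and identity covariance.
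Hence $\E[Y_c\mathbf 1_{E_c}]=x_c\Pr'[E_c]$, and it suffices to show $\Pr'[E_c]\ge\frac14$.

Under $\Pr'$, we have $Y_c\ge x_ce^{\lambda/2}$ with probability $\frac12$.
For $s\in A\setminus\cone(c)$, the mean of $Y_s$ is $x_s\exp(\lambda\ip{\bar v_s}{\bar v_c})\le e^{\lambda/4}$.
By Markov's inequality, the expected number of such $s$ with $Y_s\ge x_ce^{\lambda/2}$ is at most
\[
\frac{n\,e^{-\lambda/4}}{x_c}\le n\Bigl(\frac{\ell}{4n}\Bigr)^2\frac{4n}{\ell}=\frac\ell4.
\]
So with probability at least $\frac34$, there are fewer than $\ell$ of them.
With probability at least $\frac14$, both events occur.
Then at most $b+\ell\le2b$ states of $A$ have a score of at least $Y_c$.
\end{proof}

\subsection{Rounding}\label{sec:round}

Algorithm~\ref{alg:round} first discards $R_0$.
If a single cone supplies the missing states, it takes that cone.
Otherwise all relevant cones are small, and it repeatedly discards the states above a suitable score.

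\begin{algorithm}[t]
\caption{\textsc{Discard}}\label{alg:round}
\begin{algorithmic}[1]
\Require a solution of the relaxation
\State $R\gets R_0$ and $b\gets m-|R_0|$
\If{$b<\ell$} \Return $R_0$ \label{line:few}
\EndIf
\If{some $c\in W$ has $x_c\ge\frac{\ell}{4n}$ and $|\cone(c)\setminus R_0|\ge b$} \Return $R_0\cup\cone(c)$ \label{line:cone}
\EndIf
\While{$|R|<m$}
  \State $A\gets\{s\in W\setminus R: x_s\ge\frac{\ell}{4n}\}$
  \State draw fresh scores, and let $L_\theta=\{s\in A:Y_s>\theta\}$ for $\theta\ge0$
  \If{some $\theta$ satisfies $\hit_Q(L_\theta)<32K\lambda\eps\cdot\min\{|L_\theta|,b\}/b$} \label{line:test}
    \State $R\gets R\cup L_\theta$ for one such $\theta$
  \EndIf
\EndWhile
\State \Return $R$
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:discard}]
Run the algorithm of Lemma~\ref{lem:sdp} for all $\eps=2^{-i}$ in $[p^N,1]$, and keep the smallest $\eps$ for which it succeeds.
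Then $\eps<2\eps^*$.
Apply Algorithm~\ref{alg:round} to the solution found.

\emph{Correctness:}
In each case, the returned set has more than $m-\ell$ elements.
If it is returned in Line~\ref{line:few} or~\ref{line:cone}, then $\hit_Q$ of it is at most $276\eps$ by Lemma~\ref{lem:cheap}.
Otherwise, the sets added in the loop are non-empty and disjoint, and all but the last have fewer than $b$ elements in total.
So the numbers $\min\{|L_\theta|,b\}$ sum to less than $2b$, and the union bound gives $\hit_Q(R)\le228\eps+64K\lambda\eps$.
By \eqref{eq:kill}, the returned set is hit with probability $O(\lambda\eps^*)$ in all cases.

\emph{Termination:}
We show that each iteration passes the test in Line~\ref{line:test} with probability at least $n^{-O(1)}$.
The set $R\setminus R_0$ has at most $b-1$ states, each with $x_s<\frac14$.
By (S1) and $\ell\le b$,
\[
\sum_{s\in A}x_s\ge m-\frac14-|R_0|-\frac{b-1}4-\frac\ell4\ge\frac b2.
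\]
Since the algorithm did not return in Line~\ref{line:cone}, Lemma~\ref{lem:top} applies and gives $\E\topsum_b(A)\ge b/16$.
For fixed scores,
\[
\int_0^\infty\min\{|L_\theta|,b\}\,d\theta=\topsum_b(A)
\qquad\text{and}\qquad
\int_0^\infty\hit_Q(L_\theta)\,d\theta\le\E\bigl[\max_tY_{X_t}\bigm| g\bigr].
\]
By Lemma~\ref{lem:max}, the random variable
\[
Z=\int_0^\infty\Bigl(\min\{|L_\theta|,b\}-\frac{b}{32K\lambda\eps}\hit_Q(L_\theta)\Bigr)d\theta
\]
thus has mean at least $b/32$.
If $Z>0$, the test succeeds.
Moreover $Z\le\sum_{s\in A}Y_s$, and this sum has second moment at most $n^2e^\lambda$.
By the Cauchy--Schwarz inequality,
\[
\frac b{32}\le\E Z\le\frac b{64}+\sqrt{n^2e^\lambda\Pr[Z\ge b/64]}.
\]
Hence $\Pr[Z\ge b/64]\ge(64^2n^2e^\lambda)^{-1}$, and $e^\lambda$ is polynomial in $n$.
At most $n$ successful iterations are needed.

\emph{Arithmetic:}
There are at most $n+1$ distinct sets $L_\theta$, and all tests on sets are carried out exactly over the rationals.
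Only the scores have to be approximated.
Changing each score by at most $\zeta$ changes the two integrals above by at most $n\zeta$ and $\zeta$, and hence $Z$ by at most $n\zeta(1+1/\eps)$.
So polynomially many bits of precision keep $Z$ positive whenever $Z\ge b/64$, except for an exponentially small probability of failure in sampling $g$.
\end{proof}

\subsection{Finding Cores of a Given Precision}

In verification, one usually knows the desired precision and not the budget.

\begin{cor}\label{cor:cores}
Suppose that a system has a finite $\eps$-core, where $0<\eps<1$, and let $k$ be the least size of one.
Given $\eps$ but not $k$, one can find
\begin{enumerate}
\item in an MDP, for any given $\gamma>0$, a $(1+1/\gamma)\eps$-core by exploring at most $(1+\gamma)k$ states, in polynomial time;
\item in a Markov chain, an $O(\eps\log 2k)$-core of at most $k$ states by exploring at most $2k$ states, in expected polynomial time.
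\end{enumerate}
\end{cor}

\begin{proof}
We have $\opt(k)<\eps$.
For the first claim, stop Algorithm~\ref{alg:pay} once $\exit(C)<(1+1/\gamma)\eps$.
For the second, apply Theorem~\ref{thm:main} with $\gamma=0$ and budgets $j=1,2,\dots$ until the exit probability is below $c\,\eps\log2j$.
This happens for some $j\le k$, and all explored states lie in $C_{2k}$.
\end{proof}

For instance, if an MDP has an $\eps$-core of $k$ states, then exploring $2k$ states is enough to answer every maximal reachability query up to $2\eps$, by \cite[Section~3.1]{KM20}.

\section{The Limits of Approximation}\label{sec:hard}

In this section, we prove the lower bounds of Table~\ref{tbl:results}.
In each reduction, we assume that the input is large compared to the constants involved, since small inputs can be solved directly.

\subsection{Decision Processes}

We first show that the trade-off of Algorithm~\ref{alg:pay} cannot be improved for any $\gamma>0$.

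\begin{fact}[Guruswami and Lee \cite{GL18}]\label{fact:gl}
For all integers $u,d\ge2$ and all $\eta>0$, it is NP-hard to distinguish the following cases for a $ud$-uniform hypergraph with vertex set $V$.
\emph{Yes:} the vertices can be coloured with $d$ colours such that every hyperedge contains every colour at least $u-1$ times.
\emph{No:} every set of at least $\eta|V|$ vertices contains a hyperedge.
\end{fact}

\begin{thm}\label{thm:np}
For all constants $\gamma>0$ and $1\le\beta<1+1/\gamma$, $(\gamma,\beta)$-approximation is NP-hard for MDP.
\end{thm}

\begin{proof}
The assumption on $\beta$ means that $1-1/\beta<1/(1+\gamma)$.
Choose a fraction $\theta=j/d$ strictly between these numbers.
Choose $u$ so large that $a=1-\theta(1-1/u)<1/\beta$, and $\eta$ so small that $(1+\gamma)\theta<1-\eta$.

Given a hypergraph as in Fact~\ref{fact:gl}, build an MDP with the states $\{s_0\}\cup V$.
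The vertices are absorbing.
For every hyperedge, $s_0$ has an action that leads to a uniformly random vertex of it.
Let $k=\lfloor\theta|V|\rfloor+1$.

\emph{Yes:}
The $j$ smallest colour classes have at most $\theta|V|$ vertices in total, and they contain at least a fraction $\theta(1-1/u)$ of every hyperedge.
Together with $s_0$, they show that $\opt(k)\le a$.

\emph{No:}
A set of at most $(1+\gamma)k\le(1-\eta)|V|$ states misses an entire hyperedge.
Its exit probability is $1>\beta a$.
\end{proof}

Next, we show that Theorem~\ref{thm:main} has no analogue for MDP at $\gamma=0$ either.
A \emph{label cover} instance consists of a bipartite graph $(V,E)$, labels $1,\dots,d$, and a non-empty set of allowed label pairs for each edge.
Its \emph{value} is the largest fraction of edges that receive an allowed pair under one labelling of $V$.

\begin{fact}[{\cite{ALM98,Raz98}}]\label{fact:lc}
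Let $0<\delta<1$.
Unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{\operatorname{polylog}n})$, no polynomial-time algorithm distinguishes label cover instances of size $N$ with value $1$ from those with value at most $2^{-(\log N)^{1-\delta}}$.
\end{fact}

\begin{thm}\label{thm:lc}
Let $0<\delta<1$.
Unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{\operatorname{polylog}n})$, no polynomial-time algorithm computes $(0,\beta)$-approximations with $\beta=2^{(\log k)^{1-\delta}}$ in explicit finite MDP.
\end{thm}

\begin{proof}
Call an edge together with one of its allowed pairs an \emph{item}.
The MDP has the state $s_0$, an absorbing sink, an absorbing state for every item, and a state $(v,i)$ for every vertex $v$ and label $i$.
For every $v$, an action of $s_0$ leads to $(v,1)$.
One action of $(v,i)$ \emph{moves on}, to $(v,i+1)$ if $i<d$ and to the sink otherwise.
For every item that gives $v$ the label $i$, a further action of $(v,i)$ leads to this item with probability $a=1/|S|$ and moves on otherwise.
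Let $k=|S|-|E|$.

Suppose that the value is $1$, and discard the $|E|$ items of a satisfying labelling.
After choosing $v$, a run has only one opportunity to enter one of them.
Hence $\opt(k)\le a$.

Conversely, let $|C|\le k$ and $\exit(C)\le\beta a$.
All states other than items can be reached with probability $1$, whereas $\beta a\le k/|S|<1$.
So $R=S\setminus C$ consists of at least $|E|$ items.
If these items give a vertex $j$ different labels, then some strategy reaches $R$ with probability at least $1-(1-a)^j\ge ja/2$, where we use $ja\le1$.
Thus each vertex receives at most $2\beta$ labels.
Consequently, each edge has at most $(2\beta)^2$ items in $R$, and a fraction of at least $(2\beta)^{-2}$ of the edges has one.
Choosing for each vertex a random label among those it receives shows that the value is at least $(2\beta)^{-4}$.
Since $k$ is at most polynomial in $N$, this exceeds $2^{-(\log N)^{1-\delta/2}}$.
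The claim follows from Fact~\ref{fact:lc}, applied with $\delta/2$.
\end{proof}

\subsection{Markov Chains}

For a weighted undirected graph on $V$, let $P$ be its random walk, $\mu$ the stationary distribution given by the degrees, and $X_0,X_1,\dots$ the walk started in $\mu$.
Write $I(A)=\Pr[X_0\in A,\ X_1\in A]$.
In this subsection, inner products and norms are those of $L^2(\mu)$.

The Small-Set Expansion Hypothesis \cite{RS10} asserts that for every $\eta>0$ there is a $\delta>0$ such that the following cases are NP-hard to distinguish: some set $A$ of measure $\delta$ has $I(A)\ge(1-\eta)\delta$, or all such sets have $I(A)\le\eta\delta$.
Problems that are \emph{SSE-hard} in the sense of \cite{RSTu12} are NP-hard under this hypothesis.

\begin{fact}[Raghavendra, Steurer and Tulsiani {\cite[Theorem~3.5]{RSTu12}}]\label{fact:sse}
For all sufficiently small $\eta>0$, all integers $q\ge2$ and all $\zeta>0$, it is SSE-hard to distinguish the following cases.
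\emph{Yes:} some $U\subseteq V$ has $\mu(U)=1/q$ and $I(U)\ge(1-2\eta)/q$.
\emph{No:} every $A\subseteq V$ has $I(A)\le\mu(A)^{1+\eta/4}+\zeta$.
\end{fact}

The cited theorem has $\eta+o(\eta)$ in place of $2\eta$, and the Gaussian noise stability $\Gamma_{1-\eta/2}(\mu(A))$ in place of $\mu(A)^{1+\eta/4}$.
Our weaker form follows from the hypercontractive bound $\Gamma_\rho(t)\le t^{2/(1+\rho)}$, see \cite{OD14}.

\begin{thm}\label{thm:sse}
For Markov chains, $(\gamma,\beta)$-approximation is SSE-hard
\begin{enumerate}
\item for $\beta=c'\log(1/\gamma)$ and every sufficiently small constant $\gamma>0$, where $c'>0$ is absolute;
\item for $\beta=1+1/\gamma^{1+\delta}$, every $\delta>0$, and every constant $\gamma$ that is large enough in terms of $\delta$.
\end{enumerate}
In particular, $(0,\beta)$-approximation is SSE-hard for every constant $\beta$.
\end{thm}

\begin{proof}
Let $M=|V|^2$.
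In both reductions, a visit to a vertex $v$ is implemented by a \emph{corridor}, which is a deterministic path of $\lceil M\mu(v)\rceil$ states.
Taking one corridor for each vertex of a set $A$ costs between $M\mu(A)$ and $M\mu(A)+|V|$ states.

\medskip\noindent
\emph{Small $\gamma$.}
Use Fact~\ref{fact:sse} with $q=\lfloor1/(4\gamma)\rfloor$, $\eta=16/\lfloor\log q\rfloor\le\frac12$ and $\zeta=1/(8q)$.
From $s_0$, the chain moves to a vertex drawn from $\mu$.
After each vertex, it moves to an absorbing sink with probability $\eta$, and otherwise takes a step of $P$.
Let $k=\lceil M(1-1/q)\rceil+|V|+2$.

\emph{Yes:}
Discard the corridors of $U$.
The walk starts in $U$ with probability $1/q$.
It enters $U$ from outside in step $t\ge1$ with probability at most $(1-\eta)^t\cdot2\eta/q$.
Hence $\opt(k)\le3/q$.

\emph{No:}
Let $|C|\le(1+\gamma)k$, and let $R$ be the set of vertices whose corridor is not contained in $C$.
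From $M(1-\mu(R))\le(1+\gamma)k$, we get $\mu(R)\ge1/(2q)$.
Let $h(v)$ be the probability of visiting $R$ from the vertex $v$, so that $\exit(C)\ge\ip1h$.
Write $\mathcal D(f)=\ip f{f-Pf}=\frac12\E(f(X_0)-f(X_1))^2$.
The function $h-(1-\eta)Ph$ vanishes outside $R$, and $h=1$ on $R$.
Therefore
\begin{equation}\label{eq:energy}
\eta\ip1h=\ip1{h-(1-\eta)Ph}=\ip h{h-(1-\eta)Ph}\ge(1-\eta)\mathcal D(h)\ge\tfrac12\mathcal D(h).
\end{equation}
Suppose that $\ip1h\le\frac12q^{-1/2}$, and let $f=\max\{h-\frac12,0\}$.
Every non-empty set $A=\{f^2>\theta\}$ with $\theta\ge0$ contains $R$, and it has measure at most $q^{-1/2}$ by Markov's inequality.
So $I(A)\le(q^{-\eta/8}+2q\zeta)\mu(A)\le\mu(A)/2$.
As in the proof of Cheeger's inequality, we integrate over $\theta$ and apply Cauchy--Schwarz to obtain
\[
\|f\|^2\le\E\bigl|f(X_0)^2-f(X_1)^2\bigr|\le\sqrt{2\mathcal D(f)}\cdot2\|f\|.
\]
Hence $\mathcal D(h)\ge\mathcal D(f)\ge\|f\|^2/8\ge\mu(R)/32\ge1/(64q)$.
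Together with \eqref{eq:energy}, this shows that in any case
\[
\exit(C)\ge\min\Bigl\{\frac1{2\sqrt q},\ \frac1{128\eta q}\Bigr\}=\Omega\Bigl(\frac{\log q}q\Bigr),
\]
which proves the first claim.

\medskip\noindent
\emph{Large $\gamma$.}
Fix $\kappa\in(0,1)$ with $1/(1-\kappa)<1+\delta$, a sufficiently small $\eta\le\frac14$, and an odd integer $r$ with $\kappa\eta(r-1)\ge16$.
Let
\[
q=\bigl\lceil(2r(1+\gamma))^{1/(1-\kappa)}\bigr\rceil,\qquad
\alpha=q^{-\kappa\eta/4},\qquad
\zeta=\alpha/(rq^2).
\]
The chain visits $X_0,\dots,X_{r-1}$, using a separate copy of the corridors for each of these $r$ positions, and then moves to an absorbing sink.
Let $k=\lfloor2rM/q\rfloor$.

\emph{Yes:}
Keep $s_0$, the sink, and all corridors of $U$, which fits into the budget.
Let $P_U$ be the restriction of $P$ to $U$.
This operator is self-adjoint and $r-1$ is even.
By Jensen's inequality for its spectral measure, the run stays in the kept set with probability
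\[
\ip{\mathbf 1_U}{P_U^{r-1}\mathbf 1_U}\ge\mu(U)\bigl(I(U)/\mu(U)\bigr)^{r-1}\ge2^{-r}/q.
\]

\emph{No:}
Let $|C|\le(1+\gamma)k$, and let $B$ be the set of vertices with at least one corridor contained in $C$.
Then $\mu(B)\le2r(1+\gamma)/q\le q^{-\kappa}$, so $I(A)\le\alpha\mu(A)+\zeta$ for all $A\subseteq B$.
Starting from $B$, repeatedly delete a vertex whose probability of stepping into the current set is at most $2\alpha$.
The remaining set $A$ has $I(A)\ge2\alpha\mu(A)$, and hence $\mu(A)\le\zeta/\alpha$.

For deleted vertices $v$ and $w$, let $T(v,w)=P(v,w)$ if $w$ is deleted no earlier than $v$, and let all other entries of $T$ be $0$.
The row sums of $T$ are at most $2\alpha$.
By Cauchy--Schwarz and stationarity, $\|Tf\|^2\le2\alpha\|f\|^2$ for all $f$.
By reversibility, $P_{B\setminus A}\le T+T^*$ entrywise, so $\|P_{B\setminus A}\|\le\sqrt{8\alpha}$.
A run that stays in $C$ either visits $A$ or stays in $B\setminus A$.
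This has probability at most
\[
r\zeta/\alpha+(8\alpha)^{(r-1)/2}\le(1+8^r)/q^2\le2^{-r-1}/q
\]
if $\gamma$ is large.

The exit probabilities in the two cases thus differ by a factor of at least $1+2^{-r-1}/q$.
Since $r$ does not depend on $\gamma$ and $q=O(\gamma^{1/(1-\kappa)})$, this exceeds $1+1/\gamma^{1+\delta}$ for large $\gamma$.
\end{proof}

\section{Conclusion}

Whenever a system has a small core, a core of comparable size and precision can be found without looking at the rest of the system.
For Markov chains, the optimal size can be matched at a logarithmic loss in precision.
With a constant fraction of additional states, we determined the unavoidable loss exactly for MDP, assuming $\mathrm P\ne\mathrm{NP}$.
For Markov chains and small fractions, we determined it up to a constant factor, assuming the Small-Set Expansion Hypothesis.

Several questions remain.
We do not know whether the factor $O(\log k)$ for a strict budget is optimal, since Theorem~\ref{thm:sse} only excludes constants.
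Theorem~\ref{thm:main} does not cover step-bounded cores, because there the hitting probabilities, and with them our vectors, would depend on the remaining time.
Finally, we have not implemented the algorithms.
Algorithm~\ref{alg:pay} needs only standard reachability computations, whereas the constant in Theorem~\ref{thm:main} is large, and a version that avoids semidefinite programming would be valuable.

\end{document}
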